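# On the rank of disjunctive cuts for generic polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a rational polyhedron with $m$ integer and $n\ge 1$ continuous variables, finitely many split cuts may fail to give the mixed integer hull. We ask whether this is the exception or the rule, and show that the answer changes between $m=2$ and $m=3$. If $m\le 2$, finitely many split cuts suffice for all rational data in an open set of full measure. If $m\ge3$, there is an open set of full measure of translated simplicial cones whose rational members cannot be convexified by finitely many split cuts, or even by finitely many disjunctive cuts from unbounded lattice-free polyhedra. The same failure has limiting probability one for random feasible systems of at least $m+n$ inequalities, as first the precision of the data and then the scale of the right-hand side grow. We also characterize the families containing the splits that give finite convergence on a dense set of polytopes.

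## 1 Introduction

Cook, Kannan and Schrijver [7] found a polyhedron with two integer variables and one continuous variable whose mixed integer hull is not reached by finitely many split cuts. Their example rests on a coincidence: three edges of the polyhedron pass exactly through the vertices of an integral triangle. This suggests that infinite rank is a form of degeneracy, which disappears when the data are in general position. We show that this is true with two integer variables, and false with three or more.

We use the terminology of Del Pia [10]. For a rational polyhedron $P\subseteq\mathbb R^{m+n}$, let $P_I$ be the convex hull of $\{(x,y)\in P: x\in\mathbb Z^m\}$. A polyhedron in $\mathbb R^m$ is *lattice-free* if its relative interior contains no integral point. A *split* is a set $\{x:\beta\le ax\le\beta+1\}$ with $a\in\mathbb Z^m$ primitive and $\beta\in\mathbb Z$. Throughout, $\mathcal L$ is a family of full-dimensional rational lattice-free polyhedra in $\mathbb R^m$. Adding all the disjunctive cuts [2] given by $L\in\mathcal L$ replaces $P$ with
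$$\overline{\operatorname{conv}}\,\{(x,y)\in P: x\notin\operatorname{int}L\}.$$
An inequality has *finite $\mathcal L$-rank* if it becomes valid after a finite sequence of such steps. We say that $P$ has *finite $\mathcal L$-rank* if some finite sequence yields $P_I$. As $P_I$ is a rational polyhedron, this means that every rational inequality valid for $P_I$ has finite $\mathcal L$-rank. When $\mathcal L$ consists of the splits we speak of *split rank*. A polyhedron $M$ is *$\mathcal L$-included* if $\operatorname{relint}M\subseteq\operatorname{int}L$ for some $L\in\mathcal L$.

If $n=0$, the split rank is always finite, and Bhardwaj and Narayanan [5] recently bounded it by a polynomial in the input length. In the mixed case, the intersection cuts of finite split rank were characterized by Dey and Louveaux [12] for $m=2$, and by Basu, Cornuéjols and Margot [3] for lattice-free polytopes of any dimension. Del Pia [10] extended this to all valid inequalities and all families containing the splits. He observed that a random objective almost surely gives an inequality of finite split rank, since it exposes a face of low dimension. That argument does not apply to the facets of $P_I$.

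The strongest negative result relevant here is due to Dash, Günlük and Morán [9], following [8]. Let $\mathcal U$ be the family of all *unbounded* full-dimensional rational lattice-free polyhedra. For $m\ge2$ it contains the splits, and it accounts for every intersection cut derived from fewer than $m$ rows of a tableau. In [9], one polyhedron without finite $\mathcal U$-rank is constructed for each $m\ge 2$. Probabilistic studies such as [4, 11] concern instead the strength of one round of cuts for $m=2$. To our knowledge, it has not been asked how large the set of polyhedra of infinite rank is.

To make the question precise, fix the number $q$ of inequalities. For data $\omega=(A,G,b)\in\mathbb R^{q\times m}\times\mathbb R^{q\times n}\times\mathbb R^q$, write
$$P(\omega)=\{(x,y):Ax+Gy\le b\}.$$
A property holds *generically* if there is an open set of data, whose complement has Lebesgue measure zero, such that $P(\omega)$ has the property for every rational $\omega$ in the set. Our main result is the following.

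**Theorem 1.** *Let $n\ge1$.*

*(i) If $m\le2$, then for every $q$, generically $P(\omega)$ has finite split rank.*

*(ii) If $m\ge3$ and $q=m+n$, then generically $P(\omega)$ does not have finite $\mathcal U$-rank. In particular it does not have finite split rank.*

The polyhedra in (ii) are translated simplicial cones, the relaxations associated with a basis of a linear program. Thus the behavior exhibited in [9] is shared by an open dense set of these relaxations, already with one continuous variable.

Part (ii) cannot hold verbatim for polytopes, because the polytopes that project into the interior of a split form an open set. It does hold asymptotically for large ones.

**Corollary 2.** *Let $n\ge1$ and $q\ge m+n$. Let $X$ be a compact full-dimensional box of data such that $P(\omega)\ne\emptyset$ for all $\omega\in X$. For positive integers $D$ and $\lambda$, choose $(A,G,b)$ uniformly among the integral points of $DX$, and let $P=P(A,G,\lambda b)$.*

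*(i) If $m\le2$, then $\lim_{D\to\infty}\Pr[P\text{ has finite split rank}]=1$ for every $\lambda$.*

*(ii) If $m\ge3$, then $\lim_{\lambda\to\infty}\limsup_{D\to\infty}\Pr[P\text{ has finite }\mathcal U\text{-rank}]=0$.*

For instance, one can draw the entries of $A,G$ from $\{-D,\dots,D\}$ and those of $b$ from $\{0,\dots,D\}$. One can also take for $X$ a small box around the data of any full-dimensional polytope. We give no rate for these limits.

Our second theorem identifies exactly which obstructions to finite rank survive perturbation. A nonempty integral polytope is *separated* if its integral points can be covered by pairwise disjoint proper faces. The system $Ax+Gy\le b$ is *nondegenerate* if, at every solution with $x\in\mathbb Z^m$, the rows of $G$ belonging to the tight inequalities are linearly independent. For fixed rational $A,G$, this holds for all $b$ outside a locally finite union of hyperplanes (Lemma 7).

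**Theorem 3.** *If $\mathcal L$ contains the splits, the following are equivalent.*

*(i) Every separated polytope in $\mathbb R^m$ is $\mathcal L$-included.*

*(ii) For every $n$, every polytope in $\mathbb R^{m+n}$ defined by a nondegenerate rational system has finite $\mathcal L$-rank.*

*(iii) For all $n$ and $q$, every nonempty open set of data defining polytopes contains a rational $\omega$ such that $P(\omega)$ has finite $\mathcal L$-rank.*

The triangle of [7] is not separated, and the splits satisfy these conditions exactly when $m\le2$. In higher dimension perturbation saves little. Lattice-free polyhedra with at most $2^m$ facets suffice for all rational data, by [10, Corollary 3] and Doignon's theorem [13]. More than half that number is still needed after perturbation.

**Corollary 4.** *If $m\ge4$, every family that contains the splits and satisfies the conditions of Theorem 3 has a member with more than $2^{m-1}$ facets.*

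The same number appears in the work of Averkov, Basu and Paat [1] on approximating corner polyhedra in one round, and our example is in the spirit of theirs. The proof of Theorem 1(ii) uses a flow on the space of affine lattices. The use of such flows to study faces of integer hulls of cones goes back to Kontsevich and Suhov [15].

Section 2 contains the proof of Theorem 1, Section 3 that of Theorem 3, and Section 4 those of the corollaries. We write $\operatorname{proj}$ for the projection onto the $x$-space, $e_i$ for the unit vectors, and $\mathbf 1$ for the all-ones vector. A *copy* of a set is its image under an affine unimodular transformation. Given an inequality $cx+dy\le\gamma$, we denote by $P^\ge$ and $P^>$ the sets of points of $P$ with $cx+dy\ge\gamma$ and $cx+dy>\gamma$. We rely on the following.

**Theorem A** ([10, Lemma 1, Lemma 2, Theorem 1]). *Let $P$ be a rational polyhedron, and let $cx+dy\le\gamma$ be a rational inequality valid for $P_I$.*

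*(a) If a polyhedron $M\subseteq\operatorname{proj}P^\ge$ meets $\operatorname{proj}P^>$, then $\operatorname{relint}M\subseteq\operatorname{proj}P^>$.*

*(b) If some such $M$ is integral and not $\mathcal L$-included, then the inequality does not have finite $\mathcal L$-rank.*

*(c) If $\mathcal L$ contains the splits and the inequality does not have finite $\mathcal L$-rank, then some face of $\operatorname{proj}P_I^\ge$ meets $\operatorname{proj}P^>$ and is not $\mathcal L$-included.*

## 2 Main result

We prepare the proof with six lemmas. The first two describe the faces in Theorem A(c) by linear programming duality.

**Lemma 1.** *Let $P=P(A,G,b)$ with rational data, let $cx+dy\le\gamma$ be a rational inequality valid for $P_I$, and let $M$ be a face of $\operatorname{proj}P_I^\ge$ that meets $\operatorname{proj}P^>$. Then $M$ is integral and lattice-free. For each $z\in M\cap\mathbb Z^m$ there are a point $(z,y^z)\in P$ and a row vector $u^z\ge0$ with $u^zG=d$ such that the functions*
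$$h_z(x):=cx-\gamma+u^z(b-Ax)$$
*have the following properties.*

*(i) $h_z(z)=0$, $h_z\ge0$ on $M$, and $h_z>0$ on $\operatorname{relint}M$.*

*(ii) If $w\in M\cap\mathbb Z^m$ and $h_z(w)=0$, then $u^z$ is supported on inequalities tight at $(w,y^w)$.*

*Proof.* Since $P_I^\ge$ is a face of $P_I$, its projection is integral, and so is $M$. By Theorem A(a), $\operatorname{relint}M\subseteq\operatorname{proj}P^>$, so $M$ is lattice-free.

Choose $y^z$ with $(z,y^z)\in P$ and $cz+dy^z=\gamma$. Then $y^z$ is optimal for $\max\{dy:Gy\le b-Az\}$. Let $u^z$ be an optimal dual solution, so that $h_z(z)=0$. For every $(x,y)\in P$,
$$h_z(x)-(cx+dy-\gamma)=u^z(b-Ax-Gy)\ge0 .$$
This gives (i). Evaluating the identity at $(w,y^w)$ gives (ii). ∎

**Lemma 2.** *Let $m=2$, let $(A,G,b)$ be rational, and suppose that $P=P(A,G,b)$ does not have finite split rank. Then there is an integral triangle $\Delta$ of area $2$ with the following property. For each vertex $z$ of $\Delta$ there are a point $(z,y)\in P$ and a vector $u$, supported on inequalities tight at $(z,y)$, such that $uG=0$ and $\{x:u(b-Ax)=0\}$ is a line through $z$ that meets $\operatorname{int}\Delta$.*

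*Proof.* Let $\Delta$ be the face given by Theorem A(c) for the family of splits. It is integral and lattice-free. A lattice-free integral polyhedron of dimension at most one is a primitive segment, and its relative interior lies in the interior of a split. A two-dimensional one lies in a split unless it is a copy of $\operatorname{conv}\{0,2e_1,2e_2\}$ (see [16] for polygons, and [10, Section 1]). Hence $\Delta$ is such a copy.

Let $E,E'$ be the edges at a vertex $z$, and let $w,w'$ be their midpoints, which are integral. By Lemma 1(i), $h_w$ vanishes on $E$ and is positive on the rest of $\Delta$. The same holds for $h_{w'}$ and $E'$. Put $u=u^w-u^{w'}$. Then $uG=0$, and by Lemma 1(ii), $u$ is supported on inequalities tight at $(z,y^z)$. The affine function $u(b-Ax)=h_w(x)-h_{w'}(x)$ is zero at $z$, negative on $E\setminus\{z\}$, and positive on $E'\setminus\{z\}$. Its zero set is therefore as claimed. ∎

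We now turn to higher dimensions. Call an $m$-dimensional integral simplex *bare* if it has a vertex $p$, with opposite facet $B$, such that all its integral points lie in $B\cup\{p\}$. Every bare triangle lies in a split. The next lemma shows how different the situation is for $m\ge3$. The tetrahedron used for $m=3$ is known from the classification of Blanco and Santos [6].

**Lemma 3.** *For every $m\ge3$ there is a bare simplex $N\subseteq\mathbb R^m$ such that, for every $u\ne0$, some line $z+\mathbb Ru$ with $z\in\mathbb Z^m$ meets $\operatorname{int}N$. No copy of $N$ is $\mathcal U$-included.*

*Proof.* The first property passes to copies, and it implies the second. Indeed, suppose $\operatorname{int}N\subseteq\operatorname{int}L$ with $L\in\mathcal U$, and let $u\neq0$ be an integral recession direction of $L$. If $z+su\in\operatorname{int}N$, then $z+\lceil s\rceil u$ is an integral point of $\operatorname{int}L$, a contradiction.

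In both constructions below, $\operatorname{relint}B$ contains an integral point. This point serves for every $u$ not parallel to $B$, so we only have to treat directions parallel to $B$.

*Case $m=3$.* Let $p=0$, and let $B$ have the vertices $b_1=(2,1,0)$, $b_2=(0,2,1)$, $b_3=(1,0,2)$. Then $N=\operatorname{conv}(B\cup\{p\})$ is invariant under cyclic shifts of the coordinates, and $\mathbf 1\in\operatorname{relint}B$. An integral point of $N$ outside $B$ has coordinate sum at most $2$, so it has a zero coordinate. It therefore lies on one of the primitive segments $[0,b_i]$, and equals $0$. Thus $N$ is bare.

Let $u\ne0$ have coordinate sum zero. By symmetry and scaling, assume that $u_3=1$ is a coordinate of largest absolute value. Then $u=(-\theta,\theta-1,1)$ with $0\le\theta\le1$. The point $(1,1,0)+u/2$ lies on the segment between
$$(\tfrac12,1,\tfrac12)=\tfrac1{18}(6p+4b_1+7b_2+b_3)$$
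and its cyclic shift $(1,\frac12,\frac12)$. Both endpoints are in $\operatorname{int}N$.

*Case $m\ge4$.* Let $\nu=m-1\ge3$. On $\mathbb R^\nu$ define the linear forms
$$\xi_0(x)=x_1+\dots+x_\nu+\frac{x_2}{\nu},\qquad \xi_1(x)=\frac{\nu x_1+x_2}{\nu+1},\qquad \xi_i(x)=x_i\quad(2\le i\le\nu),$$
and let
$$N=\Big\{(x,t)\in\mathbb R^\nu\times\mathbb R:\ t\ge0,\quad \xi_0(x)\le\nu+\frac t{3\nu},\quad \xi_i(x)\ge\frac t3\ \ (1\le i\le\nu)\Big\}.$$
This is a simplex with vertex $p=(\mathbf 1,3)$. The opposite facet $B$ lies in $t=0$ and has the vertices $0$, $\nu e_2-e_1$, and $\nu e_i$ for $i\ne2$. Moreover $(\mathbf 1-e_1,0)\in\operatorname{relint}B$.

Suppose that $(x,t)\in N$ is integral with $t\in\{1,2\}$. Then $x_i\ge1$ for $i\ge2$. Also $\nu x_1+x_2\ge(\nu+1)/3>1$, so $\nu x_1+x_2\ge2$. Whether $x_1\ge1$ or $x_1\le0$, it follows that $x_1+x_2\ge2$. Hence $\xi_0(x)\ge\nu+1/\nu$, a contradiction. Thus $N$ is bare.

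Consider a direction $(u,0)$, scaled so that $\max_{1\le i\le\nu}|\xi_i(u)|=1$. Working in the hyperplane $t=1$, it suffices to find $z\in\mathbb Z^\nu$ and $s\in\mathbb R$ such that $x=z+su$ satisfies
$$\xi_0(x)<\nu+\frac1{3\nu},\qquad \xi_i(x)>\frac13\quad(1\le i\le\nu).\tag{1}$$

If $|\xi_0(u)|>1/\nu$, choose the sign of $u$ so that $\xi_0(u)<-1/\nu$. We have $\xi_0(\mathbf 1)=\nu+1/\nu$ and $\xi_i(\mathbf 1)=1$ for $i\ge1$. Hence (1) holds for $z=\mathbf 1$ and $s$ slightly smaller than $2/3$.

If $|\xi_0(u)|\le1/\nu$, choose the sign of $u$ so that $\xi_i(u)=1$ for some $i\ge1$, and let $z=\mathbf 1-e_i$. Then $\xi_i(z)\ge0$, $\xi_j(z)\ge3/4$ for $j\notin\{0,i\}$, and $\xi_0(z)\le\nu-1+1/\nu$. For $s=2/5$ we get $\xi_i(x)\ge2/5$, $\xi_j(x)\ge7/20$ and $\xi_0(x)<\nu$. So (1) holds again. ∎

In the next three lemmas, $m\ge2$ and $N$ is any fixed bare simplex in $\mathbb R^m$. We show that a copy of $N$ occurs as in Theorem A(b) for a face of a generic cone.

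A *configuration* is a tuple $\sigma=(f,r_0,\dots,r_m)$ of vectors in $\mathbb R^m$. For positive $t=(t_0,\dots,t_m)$ let
$$K(\sigma,t)=\Big\{f+\sum_{j=0}^m s_jr_j:\ s\ge0,\ \sum_{j=0}^m\frac{s_j}{t_j}\le1\Big\}.$$
Define $K^<(\sigma,t)$ in the same way, with $\sum_j s_j/t_j<1$. A rational configuration is *$k$-enclosing* if, for some rational $t\in(0,k]^{m+1}$, the set $K(\sigma,t)$ contains a copy of $N$ and $K^<(\sigma,t)$ contains no integral point.

Let $U_k$ be the set of real configurations having a neighborhood in which every rational configuration is $k$-enclosing. These sets are open and increase with $k$. Let $U=\bigcup_{k\ge1}U_k$.

**Lemma 4.** *Suppose that no copy of $N$ is $\mathcal L$-included. Let $n\ge1$, let $v\in\mathbb Q^{m+n}$, and let $\rho_0,\dots,\rho_{m+n-1}$ be a basis of $\mathbb Q^{m+n}$. Let $P$ be a rational polyhedron with*
$$\{v,\,v+k\rho_0,\dots,v+k\rho_m\}\subseteq P\subseteq v+\operatorname{cone}(\rho_0,\dots,\rho_{m+n-1}).$$
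*If $\sigma=(\operatorname{proj}v,\operatorname{proj}\rho_0,\dots,\operatorname{proj}\rho_m)$ is $k$-enclosing, then $P$ does not have finite $\mathcal L$-rank.*

*Proof.* The set $Q=P\cap(v+\operatorname{cone}(\rho_0,\dots,\rho_m))$ is a face of $P$. Write points as $v+\sum_js_j\rho_j$. With $t$ as in the definition of $k$-enclosing, consider the rational inequality $\sum_{j=0}^ms_j/t_j\ge1$, written in the form $cx+dy\le\gamma$. Since $t_j\le k$, we have
$$\operatorname{proj}Q^\ge=K(\sigma,t),\qquad \operatorname{proj}Q^>=K^<(\sigma,t).$$
In particular the inequality is valid for $Q_I$. By Theorem A(a), the interior of $K(\sigma,t)$ lies in $\operatorname{proj}Q^>$, so the copy of $N$ meets $\operatorname{proj}Q^>$. By Theorem A(b), $Q$ does not have finite $\mathcal L$-rank.

If a finite sequence from $\mathcal L$ took $P$ to $P_I$, by monotonicity it would take $Q$ into $Q\cap P_I$. This set equals $Q_I$ because $Q$ is a face of $P$. Hence no such sequence exists. ∎

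**Lemma 5.** *The set $U$ contains a configuration $\sigma^*=(f^*,r_0^*,\dots,r_m^*)$ in which $r_0^*=-r_1^*$ and $r_1^*,\dots,r_m^*$ are linearly independent.*

*Proof.* Let $b_1,\dots,b_m$ be the vertices of $B$, and let $\bar b$ be their barycenter. For $\delta>0$ put
$$w_j^*=b_j+\delta(b_j-\bar b)\quad(1\le j\le m),\qquad w_0^*=p+\delta(p-\bar w),$$
where $\bar w$ is the barycenter of $w_2^*,\dots,w_m^*$. Fix $\delta$ so small that $S=\operatorname{conv}\{w_0^*,\dots,w_m^*\}$ is an $m$-simplex with no integral point outside $N$. Let $F_0,F_1$ be the facets of $S$ opposite to $w_0^*,w_1^*$. By construction,
$$B\subseteq\operatorname{relint}F_0,\qquad p\in\operatorname{relint}F_1.\tag{2}$$
Set $f^*=(w_0^*+w_1^*)/2$ and $r_j^*=w_j^*-f^*$. Then $r_0^*=-r_1^*$. The point $f^*$ lies in neither $\operatorname{aff}F_0$ nor $\operatorname{aff}F_1$. In particular $r_1^*,\dots,r_m^*$ are linearly independent.

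Let $\sigma=(f,r_0,\dots,r_m)$ be rational and close to $\sigma^*$. We define points $w_j=f+t_jr_j$ in two stages. For $j\ge1$, choose $t_j$ so that $w_j$ lies in $H_0=\operatorname{aff}B$. Then choose $t_0$ so that $w_0$ lies in $H_1=\operatorname{aff}\{p,w_2,\dots,w_m\}$.

At $\sigma^*$ these hyperplanes are $\operatorname{aff}F_0$ and $\operatorname{aff}F_1$, and all the intersections are transversal. Hence $t$ is well defined and rational, and $t\to\mathbf 1$ as $\sigma\to\sigma^*$. By (2) and the continuity of barycentric coordinates, for $\sigma$ close enough we have
$$B\subseteq\operatorname{conv}\{w_1,\dots,w_m\},\qquad p\in\operatorname{conv}\{w_0,w_2,\dots,w_m\}.$$
Thus $N\subseteq K(\sigma,t)$.

Moreover $K(\sigma,t)$ tends to $S$. So for $\sigma$ close enough its integral points lie in $S$, and hence in $B\cup\{p\}\subseteq H_0\cup H_1$. For $i\in\{0,1\}$, the points $f$ and $w_i$ lie strictly on the same side of $H_i$, and all other $w_j$ lie on $H_i$. Every point of $K^<(\sigma,t)$ is a convex combination of these points with positive weight on $f$. Therefore $K^<(\sigma,t)$ misses $H_0\cup H_1$ and contains no integral point. This shows $\sigma^*\in U_2$. ∎

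The configuration $\sigma^*$ has two opposite rays. This is what allows us to approach it from almost every other configuration.

**Lemma 6.** *The complement of $U$ has measure zero.*

*Proof.* The set $U$ is invariant under the following operations:

- the maps $(f,r_0,\dots,r_m)\mapsto(Tf+z,Tr_0,\dots,Tr_m)$ with $T\in GL_m(\mathbb Z)$ and $z\in\mathbb Z^m$;
- permutations of the $r_j$;
- multiplication of the $r_j$ by positive scalars.

The last invariance is clear for rational scalars, and follows for real ones because $U$ is open. After a reflection and a scaling, we may assume that $R^*=(r_1^*,\dots,r_m^*)$ has determinant $1$.

Let $\mathcal G$ be the group of affine maps $s\mapsto Rs+f$ with $\det R=1$, and let $\Gamma$ be the subgroup with $R$ and $f$ integral. Let
$$\Theta_\tau=\operatorname{diag}(e^{-(m-1)\tau},e^\tau,\dots,e^\tau).$$
The space $\Gamma\backslash\mathcal G$ has a $\mathcal G$-invariant probability measure, and right multiplication by $\Theta_\tau$ is a mixing flow on it. This is [14, Lemma 4.2], after inverting group elements and rescaling time.

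Consequently almost every orbit visits every nonempty open set at arbitrarily large times. So for almost every $(f,R)$ with $\det R=1$ there are $\tau_i\to\infty$, $T_i\in SL_m(\mathbb Z)$ and $z_i\in\mathbb Z^m$ such that
$$T_if+z_i\to f^*,\qquad R_i:=T_iR\,\Theta_{\tau_i}\to R^*.\tag{3}$$

Now let $\sigma$ be a configuration in which any $m$ of the $r_j$ are linearly independent. The linear dependence among the $r_j$ has $m+1\ge3$ nonzero coefficients, so two of them have the same sign. After a permutation, a reflection if necessary, and a common scaling of the $r_j$, we have
$$R=(r_1,\dots,r_m),\qquad\det R=1,\qquad r_0=-R\alpha,\qquad\alpha_1>0.$$
There are finitely many permutations, and one fixed reflection suffices. By Fubini's theorem, for almost every $\sigma$ the resulting pair $(f,R)$ satisfies (3).

For such a $\sigma$, the columns of $R_i$ are positive multiples of $T_ir_1,\dots,T_ir_m$. The vector $T_ir_0=-R_i\Theta_{\tau_i}^{-1}\alpha$ is a positive multiple of
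$$-R_i\Big(1,\ e^{-m\tau_i}\frac{\alpha_2}{\alpha_1},\ \dots,\ e^{-m\tau_i}\frac{\alpha_m}{\alpha_1}\Big)^{\!\top},$$
which tends to $-r_1^*=r_0^*$. Thus the operations above transform $\sigma$ into configurations converging to $\sigma^*$. Since $U$ is open, invariant, and contains $\sigma^*$, we conclude that $\sigma\in U$. ∎

We can now prove the main result.

**Theorem 1.** *Let $n\ge1$.*

*(i) If $m\le2$, then for every $q$, generically $P(\omega)$ has finite split rank.*

*(ii) If $m\ge3$ and $q=m+n$, then generically $P(\omega)$ does not have finite $\mathcal U$-rank. In particular it does not have finite split rank.*

*Proof.* (i) If $m=1$, every nonempty integral lattice-free polyhedron is a split. Then every rational polyhedron has finite split rank, by Theorem A(c) and Lemma 1. So let $m=2$. If $q\le n$, the rows of $G$ are generically linearly independent, and Lemma 2 gives the result. Assume $q>n$.

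For each set $I$ of $n+1$ rows, let $u^I$ be the vector of signed maximal minors of $G_I$, extended by zeros, so that $u^IG=0$. Let $V$ be the open set of data for which any $n$ rows of $G$ are linearly independent and the vectors $u^IA\in\mathbb R^2$ are nonzero and pairwise nonparallel. Under the first condition $u^I$ has support $I$, so the $u^I$ are pairwise nonparallel, and the second condition holds for almost every $A$. Hence $V$ has full measure.

On $V$, the lines
$$\Lambda_I(\omega)=\{x:u^I(b-Ax)=0\}$$
are pairwise nonparallel and depend continuously on $\omega$. For fixed $A,G$, only the vectors $b$ in a countable union of hyperplanes put an integral point on one of these lines. So it suffices to consider $\omega\in V$ for which no $\Lambda_I(\omega)$ contains an integral point, and to show that all rational data near $\omega$ give finite split rank.

Suppose instead that rational data $\omega_i\in V$ without finite split rank converge to $\omega$. Let $\Delta_i$ be the triangles given by Lemma 2.

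**Claim.** *For every $\eta\ge0$ and all large $i$, there are no integral points $z\in\Lambda_I(\omega_i)$ and $z'\in\Lambda_J(\omega_i)$ with $I\ne J$ and $\|z-z'\|\le\eta$.*

*Proof of claim.* Otherwise, pass to a subsequence on which such points exist with $I,J$ fixed. The two lines converge to nonparallel lines, so the points $z$ stay bounded. Along a further subsequence $z$ is constant. Then $z\in\Lambda_I(\omega)$, a contradiction. ⋄

Let $z$ be a vertex of $\Delta_i$, with $y$ and $u$ as in Lemma 2. As $u\ne0$ and $uG=0$, at least $n+1$ inequalities are tight at $(z,y)$. Furthermore $z\in\Lambda_I(\omega_i)$ for every set $I$ of $n+1$ tight inequalities. By the claim with $\eta=0$, for large $i$ there is exactly one such set $I$. Then $u$ is a multiple of $u^I$, so $\Lambda_I(\omega_i)$ meets $\operatorname{int}\Delta_i$.

The three vertices give three different sets $I$, because a line through two vertices misses the interior. By the claim, all side lengths of $\Delta_i$ tend to infinity. Since the area is $2$, the two angles at the longest side tend to zero. The lines through the corresponding vertices enter the triangle, so the angle between these lines tends to zero too. This is impossible, as the lines $\Lambda_I(\omega)$ are pairwise nonparallel.

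(ii) Let $N$ be the simplex of Lemma 3. On the open set of full measure where the square matrix $(A,G)$ is invertible, let $v=(A,G)^{-1}b$, and let $\rho_0,\dots,\rho_{m+n-1}$ be the columns of $-(A,G)^{-1}$. Then
$$P(\omega)=v+\operatorname{cone}(\rho_0,\dots,\rho_{m+n-1}).$$
The map
$$\omega\mapsto\sigma(\omega)=(\operatorname{proj}v,\operatorname{proj}\rho_0,\dots,\operatorname{proj}\rho_m)\tag{4}$$
is a diffeomorphism followed by a coordinate projection, and it preserves rationality. By Lemma 6, the preimage of $U$ is open and has full measure. By Lemmas 3 and 4, no rational $\omega$ in it gives a polyhedron of finite $\mathcal U$-rank. ∎

The proof of (ii) applies to any family $\mathcal L$ that includes no copy of some bare simplex. In particular one can use any full-dimensional integral simplex whose only integral points are its vertices.

The proof also covers the stronger steps studied in [9]. These replace $Q$ by the closed convex hull of $\{(x,y)\in Q:\Pi x\in\mathbb Z^{m-1}\}$, for an integral $(m-1)\times m$ matrix $\Pi$, and they dominate $(m-1)$-branch split cuts. To see this, let $N$ be a copy of the simplex of Lemma 3 with $N\subseteq\operatorname{proj}Q^\ge$ and $\operatorname{int}N\subseteq\operatorname{proj}Q^>$. Applying Lemma 3 to a nonzero $u\in\ker\Pi$ gives $x\in\operatorname{int}N$ with $\Pi x$ integral. The step keeps all points of $Q$ above $x$ and above the vertices of $N$. By convexity it preserves both inclusions. Hence Lemma 4, and with it Theorem 1(ii) and Corollary 2(ii), hold for finite sequences of these steps as well.

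## 3 Perturbations

We first check that a small change of $b$ makes a system nondegenerate.

**Lemma 7.** *For rational $A,G$, the system $Ax+Gy\le b$ is nondegenerate for all $b$ outside a locally finite union of hyperplanes.*

*Proof.* For each linearly dependent set $I$ of rows of $G$, choose $u\ne0$ supported in $I$ with $uG=0$ and $uA$ integral. If all inequalities in $I$ are tight at $(z,y)$ with $z\in\mathbb Z^m$, then $ub=uAz\in\mathbb Z$. It suffices to exclude the hyperplanes $ub=j$, $j\in\mathbb Z$, for these finitely many vectors $u$. ∎

**Theorem 3.** *If $\mathcal L$ contains the splits, the following are equivalent.*

*(i) Every separated polytope in $\mathbb R^m$ is $\mathcal L$-included.*

*(ii) For every $n$, every polytope in $\mathbb R^{m+n}$ defined by a nondegenerate rational system has finite $\mathcal L$-rank.*

*(iii) For all $n$ and $q$, every nonempty open set of data defining polytopes contains a rational $\omega$ such that $P(\omega)$ has finite $\mathcal L$-rank.*

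*Proof.* (i) ⇒ (ii). By Theorem A(c), it suffices to show that every $M$ as in Lemma 1 is separated. The sets $E_z=\{x\in M:h_z(x)=0\}$ are proper faces of $M$ that cover its integral points. If $E_z$ and $E_{z'}$ meet, they share a vertex $w$ of $M$. By Lemma 1(ii), $u^z-u^{z'}$ is then supported on inequalities tight at $(w,y^w)$. Since $(u^z-u^{z'})G=0$, nondegeneracy gives $u^z=u^{z'}$. Hence $E_z=E_{z'}$.

(ii) ⇒ (iii). This follows from Lemma 7.

(iii) ⇒ (i). Let $M$ be a separated polytope that is not $\mathcal L$-included. We construct an open set of simplices that violates (iii).

Let $E_1,\dots,E_r$ be nonempty disjoint proper faces covering $M\cap\mathbb Z^m$. Note that $r\ge2$. Choose rational affine functions $g_i$ that are nonnegative on $M$ and satisfy $E_i=\{x\in M:g_i(x)=0\}$. Let $O$ be an open convex neighborhood of $M$ with the same integral points as $M$. Then
$$C=\{x\in O:g_i(x)>0\text{ for all }i\}$$
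has no integral point and contains $\operatorname{relint}M$. Fix $f\in\operatorname{relint}M$.

For each vertex $z$ of $M$, say $z\in E_i$, choose $m$ affinely independent points in the hyperplane $g_i=0$ with barycenter $z$. Since the faces are disjoint, we can take these points in $O$ and with $g_j>0$ for all $j\ne i$. Let $w_1,\dots,w_k$ be all the points chosen, and let $H_l$ be the hyperplane in which $w_l$ was chosen.

We have $k\ge2m$, and the vectors $w_l-f$ span $\mathbb R^m$. With $n=k-m$, there is therefore a basis $\rho_1,\dots,\rho_k$ of $\mathbb R^{m+n}$ such that $\operatorname{proj}\rho_l=w_l-f$. Let $P$ be any rational simplex whose vertices $v,v_1,\dots,v_k$ are sufficiently close to
$$(f,0),\quad (f,0)+2\rho_1,\quad\dots,\quad(f,0)+2\rho_k.$$
This includes $P(\omega)$ for all rational $\omega$ in a nonempty open set of data with $q=k+1$.

The relative interior of the edge $[v,v_l]$ contains a rational point $p_l$ whose projection $w_l'$ lies in $H_l$ and is close to $w_l$. Take a rational inequality that is tight at $p_1,\dots,p_k$ and violated by $v$. Then $P^\ge=\operatorname{conv}\{v,p_1,\dots,p_k\}$, and the points of $P^>$ have positive weight on $v$. We have $\operatorname{proj}v\in C$, while each $w_l'$ lies in $O$ and satisfies $g_i\ge0$ for all $i$. Thus $\operatorname{proj}P^>\subseteq C$, and the inequality is valid for $P_I$.

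Each vertex of $M$ is still a convex combination, with positive weights, of its $m$ points $w_l'$. Hence $M\subseteq\operatorname{proj}P^\ge$. A hyperplane supporting $\operatorname{proj}P^\ge$ at $f$ would contain $M$, and then all the $w_l'$. It would equal $H_1$, which does not contain $f$. So $f$ is an interior point of $\operatorname{proj}P^\ge$, and $f\in\operatorname{proj}P^>$ by Theorem A(a). By Theorem A(b), $P$ does not have finite $\mathcal L$-rank. ∎

## 4 Corollaries

For Corollary 2 we use that a large dilate of a polyhedron contains a large piece of the cone at each vertex, and that the position of this vertex modulo $\mathbb Z^m$ is nearly uniform.

**Corollary 2.** *Let $n\ge1$ and $q\ge m+n$. Let $X$ be a compact full-dimensional box of data such that $P(\omega)\ne\emptyset$ for all $\omega\in X$. For positive integers $D$ and $\lambda$, choose $(A,G,b)$ uniformly among the integral points of $DX$, and let $P=P(A,G,\lambda b)$.*

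*(i) If $m\le2$, then $\lim_{D\to\infty}\Pr[P\text{ has finite split rank}]=1$ for every $\lambda$.*

*(ii) If $m\ge3$, then $\lim_{\lambda\to\infty}\limsup_{D\to\infty}\Pr[P\text{ has finite }\mathcal U\text{-rank}]=0$.*

*Proof.* Dividing the data by $D$ does not change $P$. The law of $(A,G,b)/D$ converges weakly to the uniform measure $\mu$ on $X$. Hence, for every open set $W$,
$$\liminf_{D\to\infty}\Pr[(A,G,b)/D\in W]\ge\mu(W).\tag{5}$$
Together with Theorem 1(i), this proves (i).

For (ii), let $N$ be as in Lemma 3. Let $W_\lambda$ be the open set of data near which $P(A,G,\lambda b)$ fails to have finite $\mathcal U$-rank for all rational $(A,G,b)$. By (5), it suffices to show that $\mu(W_\lambda)\to1$.

For a set $I$ of $m+n$ rows, let $X_I$ be the open set of data in $\operatorname{int}X$ for which $(A_I,G_I)$ is invertible and $v=(A_I,G_I)^{-1}b_I$ satisfies all other inequalities strictly. For almost every $\omega\in X$, the polyhedron $P(\omega)$ has a vertex with exactly $m+n$ tight inequalities. So the sets $X_I$ cover $X$ up to measure zero.

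Fix $I$. Define $\rho_j$ and $\sigma(\omega)=(f,r)$, with $r=(r_0,\dots,r_m)$, by applying (4) to the subsystem $I$. The image of $\mu|_{X_I}$ under $\sigma$ has an integrable density $\varphi(f,r)$.

Replacing $b$ by $\lambda b$ multiplies $v$ and its slacks by $\lambda$, and leaves the $\rho_j$ unchanged. Fix $k$. Let $Y_\lambda$ be the open set of data in $X_I$ for which the points $\lambda v+k\rho_j$, $0\le j\le m$, strictly satisfy the inequalities of $P(A,G,\lambda b)$ outside $I$. The sets $Y_\lambda$ increase to $X_I$. By Lemma 4,
$$\{\omega\in Y_\lambda:(\lambda f,r)\in U_k\}\subseteq W_\lambda.$$

Let $\chi_k$ be the indicator function of the complement of $U_k$. It is $\mathbb Z^m$-periodic in $f$. Put $\theta_k(r)=\int_{[0,1]^m}\chi_k(f,r)\,df$. For every integrable $\psi$ on $\mathbb R^m$ and every $r$,
$$\lim_{\lambda\to\infty}\int\psi(f)\chi_k(\lambda f,r)\,df=\theta_k(r)\int\psi(f)\,df.$$
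This is clear when $\psi$ is the indicator of a box, and follows in general by approximation in $L^1$. By dominated convergence,
$$\limsup_{\lambda\to\infty}\mu(X_I\setminus W_\lambda)\le\iint\varphi(f,r)\,\theta_k(r)\,df\,dr.$$
By Lemma 6, $\theta_k(r)$ decreases to $0$ as $k\to\infty$, for almost every $r$. Hence the left-hand side is zero. Summing over $I$ completes the proof. ∎

It remains to exhibit a separated polytope that forces many facets.

**Corollary 4.** *If $m\ge4$, every family that contains the splits and satisfies the conditions of Theorem 3 has a member with more than $2^{m-1}$ facets.*

*Proof.* Let $\nu=m-1\ge3$ and $(a_1,\dots,a_\nu)=(\nu,\dots,\nu,\nu-1)$. Then $\sum_i1/a_i>1$, while omitting any term leaves a sum smaller than $1$. Let
$$E=\Big\{x\in\mathbb R^\nu:\sum_i|x_i|/a_i\le1\Big\},\qquad M=\operatorname{conv}\big((E\times\{0\})\cup\{(\mathbf 1,2)\}\big).$$
A point $(x,1)$ lies in $M$ exactly when $2x-\mathbf 1\in E$, and this fails for every integral $x$. Hence the integral points of $M$ lie in its base and its apex, so $M$ is separated.

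Let $L$ be a member of the family with $\operatorname{int}M\subseteq\operatorname{int}L$. For each $z\in\{0,1\}^\nu$, some facet inequality of $L$ fails to hold strictly at $(z,1)$. If $(x,1)$ is the midpoint of two different such points, then $2x-\mathbf 1\in\{0,\pm1\}^\nu$ has a zero coordinate, so $(x,1)\in\operatorname{int}M$. These $2^\nu$ inequalities are therefore distinct.

Some facet inequality of $L$ is also tight at the origin. The origin is in the relative interior of the base of $M$, so this inequality says that the last coordinate is nonnegative. It holds strictly at every $(z,1)$. Thus $L$ has at least $2^\nu+1$ facets. ∎
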